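# Memory-Limited Decentralized Learning of the Mean-Field Linear Quadratic Regulator from Noisy Costs: Minimax Rates on Low-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurring message in decentralized learning is that the communication graph affects only a transient, after which $n$ agents learn as fast as a central learner. We show that this fails for the mean-field linear quadratic regulator (LQR) when each agent has little memory, even if the population as a whole can store many copies of the model.

We consider $d$-dimensional states, a fixed action dimension, non-expansive dynamics and well-conditioned costs. Learning uses bounded actions, resets, and costs observed in unit Gaussian noise. Each agent keeps $S$ bits that its neighbors can read, and a global adder supplies the mean state. On the $k$-dimensional torus with $k\le5$, for $n\ge d^4$ agents, $T\ge d^3\,\mathrm{polylog}$ rounds and $S\ge d\,\mathrm{polylog}$, the minimax excess cost is
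$$\frac{d}{nT}\max\Big\{1,\ \frac{d^{1+2/k}}{S^{1+1/k}}\Big\}$$
up to polylogarithmic factors. With policy-sized memory this is $d^2/(nT)$ on the circle and $d^{3/2}/(nT)$ on the two-dimensional torus, against $d/(nT)$ for a central learner. The lower bound covers all algorithms on all graphs of growth dimension at most $k$. The matching algorithm spreads a critic over the network and evaluates it by fast matrix multiplication.

**Keywords:** Multi-Agent Reinforcement Learning, Decentralized Learning, Mean-Field Control, Minimax Rates

## 1. Introduction

Large multi-agent systems are built from small devices. Each device sees its own state and cost, stores little, and talks to a few neighbors. A basic question for multi-agent reinforcement learning is whether such a population can use its experience as well as a central learner, and how the answer depends on the network.

**Motivation of policy-sized memory.** Liu, Yang, Lu and Wang proposed a decentralized policy gradient method, MF-DPGM, for the mean-field LQR. Their agents store and exchange only a few arrays of the size of a policy, and their simulations rank the complete, random, grid and circle graphs in that order. Their main analysis uses exact gradients. It leaves open how many samples such light agents need, and whether the ranking reflects one algorithm or the problem itself.

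We answer both questions for learning from noisy costs, in the model of Section 2. A policy has $O(d)$ parameters, but an observed cost fluctuates by about $\sqrt d$ because of a quadratic form with $d^2$ parameters. A critic that cancels this fluctuation saves a factor $d$ in samples. No single light agent can hold the critic, so samples must travel to its pieces, and the geometry of the network limits how many can do so.

Our contributions are as follows.

1. For $n\ge d^4$ and $S,T\ge d$, we prove a lower bound for all $S$-bit protocols on all graphs of polynomial growth (Theorem 4.2). It holds even when gradients can be averaged globally in every round, so slow consensus is not its cause.
2. We give an algorithm that attains this bound up to logarithms on tori of dimension at most five, once $S/d$ and $T/d^3$ exceed a polylogarithm (Theorem 4.3 and Corollary 4.4).
3. In the same regime, on bounded-degree expanders with policy-sized memory, the algorithm has excess cost $\tilde O(d^{\omega/2+\epsilon}/(nT))$. Here $\omega$ is the exponent of matrix multiplication.

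**Related Work.** The optimal mean-field policy is due to Arabneydi and Mahajan (2016). Fazel et al. (2018) and Carmona et al. (2019) prove convergence of policy gradient for the single-agent and mean-field LQR. Tu and Recht (2019) show that particular policy gradient estimators lose powers of the dimension against a model-based method, and they quantify the effect of baselines.

Lian et al. (2017), Richards and Rebeschini (2019) and Pu et al. (2020) obtain network-independent leading terms in decentralized learning. Vogels et al. (2022) study how topology affects decentralized stochastic gradient descent, and Tyurin (2026) treats optimization under bandwidth limits. In our setting the network changes the coefficient of the statistical term $1/(nT)$ itself, for every algorithm.

Memory lower bounds for a single learner appear in Steinhardt and Duchi (2015), Raz (2016), Sharan et al. (2019), Brown et al. (2022) and OpenAI (2026a). Bounds on total memory cannot give our result, because the total memory $nS$ far exceeds $d^2$.

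Our proofs adapt several known ideas. Cutting a computation into pieces with little input and output goes back to Hong and Kung (1981). Barnes et al. (2020) bound the Fisher information of a short message through a sub-Gaussian score. Chakrabarti and Regev (2012) and Sharan et al. (2019) use the fact that projections of large sets are spread out. The multiplication routine follows parallel Strassen-type algorithms (Ballard et al., 2012; see Stout, 2024, for three-dimensional meshes). The main new ingredients are Lemma C.3 and its use across space and time in the presence of a global channel.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $W[x]=x^\top Wx$. Set $L=\log(ndT)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. Constants $c,C>0$ may change from line to line and depend only on the fixed parameters $\gamma,m,k,\alpha,c_0$. The dimension $d$ is larger than an absolute constant.

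## 2. Problem Formulation

Agent $i\in[n]$ has state $x_t^{(i)}\in\mathbb R^d$ and action $u_t^{(i)}\in\mathbb R^m$, with $m$ fixed. With $\bar x_t=n^{-1}\sum_ix^{(i)}_t$, the dynamics and costs are
$$x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t+\bar A\bar x_t+w^{(i)}_t,\qquad c^{(i)}_t=Q[x^{(i)}_t]+R[u^{(i)}_t]+\bar Q[\bar x_t].\tag{2.1}$$
Initial states and noises are independent $N(0,I_d)$. All six matrices are unknown and satisfy
$$\|A\|,\ \|A+\bar A\|,\ \|B\|\le1,\qquad I\preceq Q\preceq3I,\qquad I\preceq R\preceq3I,\qquad0\preceq\bar Q\preceq3I.\tag{2.2}$$
A policy is $u^{(i)}=M(x^{(i)}-\bar x)+N\bar x$. For a known discount $\gamma\in(0,1)$, its cost per agent is $\mathcal C(M,N)=n^{-1}\mathbb E\sum_i\sum_{t\ge0}\gamma^tc^{(i)}_t$. Let $\mathcal C^*$ be the minimum.

The agents are the vertices of an undirected graph $\mathcal G$. In an **$S$-bit protocol**, each agent owns a register of $S$ bits, initially zero. Learning lasts $T$ rounds. In the first round, and in any other rounds that the protocol fixes in advance, all states are reset to independent $N(0,I_d)$ vectors. In round $t$, agent $i$ does the following.

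1. It reads its exact state, its own register and its neighbors' registers.
2. It posts an integer and learns the sum $a_t$ of all posts modulo $2^S$.
3. It plays an action from a fixed set of at most $2^S$ points of $[-1,1]^m$.
4. It observes $\hat c^{(i)}_t=c^{(i)}_t+\xi^{(i)}_t$, with independent $\xi^{(i)}_t\sim N(0,1)$, and overwrites its register.

Each decision is an arbitrary measurable function of what the agent has read so far in that round. It may depend on $i$, $t$, $\mathcal G$ and shared random bits. The output $(\hat M,\hat N)$ is a function of the final registers. We study
$$\mathfrak R(\mathcal G,S,T)=\inf_{\text{protocols}}\ \sup_{(2.2)}\ \mathbb E\min\{1,\ \mathcal C(\hat M,\hat N)-\mathcal C^*\}.$$

When $S\ge dL^C$, the adder in step 2 can sum fixed-point vectors of length $O(d)$. It therefore provides the mean state to high precision, and it can also average policy gradients. We call $S=\tilde\Theta(d)$ *policy-sized*. A finite-precision implementation of MF-DPGM with clipped actions is a protocol of this size.

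## 3. The Approach and Algorithm

Separating the mean from the deviations, as Liu et al. do, gives
$$\mathcal C(M,N)=(1-1/n)\,\mathcal C_{A,Q}(M)+n^{-1}\,\mathcal C_{A+\bar A,\,Q+\bar Q}(N).\tag{3.1}$$
Here $\mathcal C_{F,W}$ is the single-agent cost with dynamics $(F,B)$, weights $(W,R)$, and identity initial and noise covariances.

We excite the two parts with two sign patterns $\sigma\in\{0,\pm1\}^n$. The *local* pattern has sum zero and at most one zero entry, and it corresponds to $(F,W)=(A,Q)$. The *mean-field* pattern is all ones and corresponds to $(F,W)=(A+\bar A,Q+\bar Q)$. Put $n_\sigma=\sum_i\sigma_i^2$. For an input sequence $u$, define
$$\mu_t(u)=\sum_{s<t}F^{t-1-s}Bu_s,\qquad\lambda_t(u)=(F^t)^\top W\mu_t(u),\qquad\kappa_t(u)=W[\mu_t(u)]+R[u_t].$$
Up to a term free of $u$, the noiseless cost from state $x$ over the stages $0,\dots,H$ is
$$\sum_{t=0}^H\gamma^t\big(2\lambda_t(u)^\top x+\kappa_t(u)\big).\tag{3.2}$$
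Its first optimal action is $K_Hx$ for a matrix $K_H$. We take $H=\lceil CL\rceil$.

An *experiment* is a triple $(\sigma,t,u)$, where $t\le H$ and $u=(u_0,\dots,u_t)$ is a zero–one array with at most two ones. An *episode* of this experiment resets the system and has agent $i$ play $\sigma_iu_0,\dots,\sigma_iu_t$. Since $\lambda_t$ is linear and $\kappa_t$ is quadratic, their values in these $O(H^3)$ experiments determine (3.2).

**Communication Structure.** We cover the torus by cubes of $J=\tilde O(1+d^2/S)$ agents. Each cube stores an estimate of $Q$, with the entries divided among its members. Every agent is assigned one cube containing it, and $\hat Q_i$ is the symmetric part of that cube's estimate. The cube evaluates this quadratic form at about $d$ vectors at once, using one matrix product (Appendix D).

### 3.1 The Distributed Critic Algorithm

**Algorithm 1.** The input $n_p$ is the number of sample paths per estimate.

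1. **Critic.** Run $\lfloor T/8\rfloor$ pairs of reset rounds with zero actions. Each agent estimates its entries of $Q$ from its own data, by averaging those entries of $\frac12(\hat c-\hat c')(xx^\top-I)$. A prime marks the second member of a pair.
2. **Responses.** For each experiment, let $\hat\mu$ be the average of $n_\sigma^{-1}\sum_i\sigma_ix^{(i)}_t$ over $n_p$ episodes. For $u=0$, set $\hat\mu=0$.
3. **Evaluation.** For each experiment, run $n_p$ fresh pairs of episodes. The cubes compute the corrected costs
$$\rho^{(i)}=\hat c^{(i)}_t-\hat Q_i[x^{(i)}_t-\sigma_i\hat\mu].$$
Let $\hat\kappa$ be the average of $n_\sigma^{-1}\sum_i\rho^{(i)}$, minus the same average for $(\sigma,t,0)$. Let $\hat\lambda$ be the average of $\sum_i(\rho^{(i)}-\rho'^{(i)})\beta^{(i)}$, where
$$\beta^{(i)}=\frac{n\sigma_i\,(x^{(i)}_0-\bar x_0)}{2n_\sigma(n-1)}\quad\text{(local)},\qquad\beta^{(i)}=\frac{\bar x_0}2\quad\text{(mean-field)}.$$
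4. **Output.** Minimize (3.2) with the estimated coefficients. The first-stage gains for the two patterns are $\hat M$ and $\hat N$.

Agents accumulate their own summands and use the adder to combine them at the end of each step.

## 4. Theoretical Results and Analysis

All results concern the class (2.2) and the protocols of Section 2. The lower bound needs only a limit on the growth of balls.

**Condition 4.1.** For some $k,c_0\ge1$, every ball of radius $\ell\ge1$ in $\mathcal G$ has at most $c_0\ell^k$ vertices.

**Theorem 4.2 (Lower bound).** Under Condition 4.1, if $n\ge d^4$, $S\ge d$ and $T\ge d$, then
$$\mathfrak R(\mathcal G,S,T)\ \ge\ \frac{c}{\log^Cn}\cdot\frac d{nT}\max\Big\{1,\frac{d^{1+2/k}}{S^{1+1/k}}\Big\}.$$

*Proof.* See Appendix C.4. □

**Theorem 4.3 (Upper bound).** Let $\mathcal G$ be a $k$-dimensional torus with equal sides. Fix $\alpha\in[1/k,1]$ with $\alpha>\omega/2-1$. There is a constant $C_*$ such that, if $n\ge d$, $S\ge dL^{C_*}$ and $T\ge d^3L^{C_*}$, then Algorithm 1 gives
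$$\mathfrak R(\mathcal G,S,T)=\tilde O\Big(\frac d{nT}\max\Big\{1,\frac{d^{1+2\alpha}}{S^{1+\alpha}}\Big\}\Big).$$
The same holds for every fixed $\alpha\in(\omega/2-1,1]$ on complete graphs, hypercubes and bounded-degree expanders. In the last case, constants also depend on the degree and expansion.

*Proof.* See Appendix C.5. □

The torus satisfies Condition 4.1 with $c_0=3^k$. Since $\omega<2.376$ (Coppersmith and Winograd, 1990), we may take $\alpha=1/k$ for all $k\le5$.

**Corollary 4.4 (Minimax rate).** On the $k$-dimensional torus with $k\le5$, if $n\ge d^4$, $S\ge dL^{C_*}$ and $T\ge d^3L^{C_*}$, then
$$\mathfrak R(\mathcal G,S,T)=\tilde\Theta\Big(\frac d{nT}\max\Big\{1,\frac{d^{1+2/k}}{S^{1+1/k}}\Big\}\Big).$$

Appendix C.1 shows that even a central learner with unlimited memory incurs $\Omega(d/(nT))$. Up to logarithms, the corollary therefore gives the following.

| Network | $nT\cdot\mathfrak R$ with policy-sized memory | Memory necessary and sufficient for the central rate |
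|---|---|---|
| Circle | $d^2$ | $d^{3/2}$ |
| Two-dimensional torus | $d^{3/2}$ | $d^{4/3}$ |
| $k$-dimensional torus, $k\le5$ | $d^{1+1/k}$ | $d^{(k+2)/(k+1)}$ |

These polynomial gaps persist for all polynomially large $n$ and $T$ in the stated range, including training times far beyond the mixing time of the graph.

The corollary holds for every $k$ with $\omega<2+2/k$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026b) would thus add $k=6,7$. Conversely, improving Theorem 4.2 by a power of $d$ on a $k$-dimensional torus, for polynomial $n$ and $T$ in this range, would prove $\omega>2+2/k$.

## 5. Conclusion

We determined the minimax rate, up to logarithms, for memory-limited decentralized learning of the mean-field LQR on tori of dimension at most five, for large populations and long training. The network acts as a computer for variance reduction, and its dimension enters the exponent of the sample complexity. Our lower bound uses noisy costs and bounded actions, and we make no claim without them. The exact rate on expanders remains open.

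## References

N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 1994.

J. Arabneydi, A. Mahajan. Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.

B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, O. Schwartz. Communication-optimal parallel algorithm for Strassen's matrix multiplication. *SPAA*, 2012.

L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022.

D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.

R. Carmona, M. Laurière, Z. Tan. Linear-quadratic mean-field reinforcement learning: Convergence of policy gradient methods. arXiv:1910.04295, 2019.

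A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.

M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

J.-W. Hong, H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

B. Lincoln, A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control*, 2006.

L. Liu, Z. Yang, Y. Lu, Z. Wang. Decentralized policy gradient method for mean-field linear quadratic regulator with global convergence. Manuscript.

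OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026a.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026b.

S. Pu, A. Olshevsky, I. Paschalidis. Asymptotic network independence in distributed stochastic optimization for machine learning. *IEEE Signal Process. Mag.*, 2020.

R. Raz. Fast learning requires good memory. *FOCS*, 2016.

D. Richards, P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. *NeurIPS*, 2019.

V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

Q. Stout. Fine-grained computation in 3-space: Matrix multiplication and graph problems. Preprint, 2024.

S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

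A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

## Appendix A. Geometry of the Reparametrized Cost

The deviations $x^{(i)}-\bar x$ evolve under $A+BM$, with initial and noise covariance $(1-1/n)I$. The mean evolves under $A+\bar A+BN$, with initial and noise covariance $I/n$. Cross terms cancel in the summed cost, which proves (3.1).

**Lemma A.1.** Let $(F,W)$ be either pair in (3.1), and let $K^*$ minimize $\mathcal C_{F,W}$.

(i) For all $K$, $\ \mathcal C_{F,W}(K)-\mathcal C_{F,W}(K^*)\ge\|K-K^*\|_F^2$.

(ii) If $\|K-K^*\|_F\le c$, this difference is at most $C\|K-K^*\|_F^2$.

(iii) $\|K_H-K^*\|_F\le Ce^{-cH}$.

*Proof.* Let $P$ solve the discounted Riccati equation. Comparison with the zero policy gives $I\preceq P\preceq\bar pI$, where $\bar p=6/(1-\gamma)$. Put $F_K=F+BK$. If $K$ has finite cost, completing squares (Fazel et al., 2018) shows that the difference equals
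$$\operatorname{tr}\big[(R+\gamma B^\top PB)(K-K^*)\Sigma_K(K-K^*)^\top\big],\qquad\Sigma_K=\frac1{1-\gamma}\sum_{t\ge0}\gamma^tF_K^t(F_K^t)^\top\succeq I.$$
This gives (i).

Next, $\gamma F_{K^*}^\top PF_{K^*}\preceq P-I\preceq(1-1/\bar p)P$. So $\sqrt\gamma F_K$ is a uniform contraction in the $P$-norm when $\|K-K^*\|_F\le c$. Then $\|\Sigma_K\|\le C$, which gives (ii).

For (iii) we follow Lincoln and Rantzer (2006). The Riccati map $\mathcal R$ is monotone and concave, and $\mathcal R(0)=W\succeq P/\bar p$. Hence $\mathcal R(aP)\succeq(a+(1-a)/\bar p)P$ for $a\in[0,1]$. By induction, $P_H=\mathcal R^H(0)$ satisfies $0\preceq P-P_H\preceq(1-1/\bar p)^HP$. Finally, $K_H=-\gamma(R+\gamma B^\top P_HB)^{-1}B^\top P_HF$, and $K^*$ is the same expression with $P$ in place of $P_H$. □

## Appendix B. Proof Sketch

**Information in one block.** In the hard instances, the optimal policy encodes a vector $\theta$, while the cost also contains an irrelevant matrix $Z$. Consider a computation that sees $b$ samples and has $s$ bits of input and output, with $b,s\ll d^2$. It cannot learn enough about $Z$ to separate the cost noise from the fluctuation due to $Z$. Its output then carries only $\tilde O(b+s)$ Fisher information about $\theta$, even to a receiver who knows $Z$. The raw samples carry about $bd$.

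**Information in the network.** We cut space and time into blocks of about $\ell^k$ agents and $\ell$ rounds. Such a block has $b\approx\ell^{k+1}$ and $s\approx\ell^kS$, so we may take $\ell\approx(d^2/S)^{1/k}$. The information per sample is then $\tilde O(S/\ell)$, and the van Trees inequality gives a risk of at least about $d^2\ell/(SnT)$. Algorithm 1 uses cubes of the same side $\ell$, up to logarithms.

## Appendix C. Detailed Proof of Main Results

### C.1 The Hard Instances

Let $r=\lfloor(d-1)/4\rfloor$.

**Lemma C.1.** There is a set $\mathcal Z$ of at least $\frac12e^{r^2/8}$ matrices in $\mathbb R^{r\times r}$ such that $\|Z\|\le1/2$ for all members, and $\|Z-Z'\|_F^2\ge cr$ for distinct members.

*Proof.* At least half of all sign matrices have norm at most $C\sqrt r$. By Hoeffding's inequality, a Hamming ball of radius $r^2/4$ contains at most a fraction $e^{-r^2/8}$ of all sign matrices. Pack greedily and divide by $2C\sqrt r$. □

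Split the state into $p,q,g,h\in\mathbb R^r$, a scalar $z$, and at most three spare coordinates. Let $A$ copy $p$ into the position of $q$ and erase everything else. Let $B$ send the first action coordinate to $z$. Set $\bar A=\bar Q=0$, $R=I$, and
$$Q[x]=2|x|^2+z\,\theta^\top q+g^\top Zh,\qquad|\theta|\le1/2,\quad Z\in\mathcal Z.$$
These instances satisfy (2.2).

Call $e=(i,t)$ a *node*. Let $\varepsilon_e$ be the fresh Gaussian vector that enters its state, either as process noise or as a reset. The pieces $p_e,g_e,h_e$ are coordinates of $\varepsilon_e$, while
$$q_e=p^{(i)}_{t-1}+\varepsilon_e^q,\qquad z_e=u^{(i)}_{t-1,1}+\varepsilon^z_e.$$
The first summands are omitted at a reset. The observed cost is
$$\hat c_e=2|x_e|^2+|u_e|^2+\theta^\top\phi_e+y_e,\qquad\phi_e=z_eq_e,\qquad y_e=g_e^\top Zh_e+\xi_e.\tag{C.1}$$

An action affects no state coordinate except the next $z$. The optimal action therefore minimizes $|u|^2+\gamma(2u_1^2+u_1\theta^\top p)$, so $u_1=-\gamma\theta^\top p/(2+4\gamma)$. This is the optimal gain $K^*$ for both parts of (3.1). By Lemma A.1(i) and convexity, the excess cost is at least $\|\hat K-K^*\|_F^2$, where $\hat K=(1-1/n)\hat M+\hat N/n$. Read an estimate of $\theta$ from $\hat K$ and project it onto the ball of radius $1/2$. The result $\hat\theta$ satisfies
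$$\min\{1,\ \mathcal C(\hat M,\hat N)-\mathcal C^*\}\ge c\,|\hat\theta-\theta|^2.\tag{C.2}$$

Draw $Z$ uniformly from $\mathcal Z$. Independently, draw the coordinates of $\theta$ i.i.d. from the density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$, where $\delta=1/(2\sqrt r)$. The gradient $V_0$ of the log prior density has $\mathbb E|V_0|^2=4\pi^2r^2$. We bound the Bayes risk, so we may fix the protocol's random bits.

By (C.1), the score in $\theta$ of all states and costs, given $Z$, is $V=\sum_e\phi_e\xi_e$. Its summands are martingale differences when the nodes are ordered by time. Integration by parts in $\theta$ gives $\mathbb E\langle\hat\theta-\theta,V_0+V\rangle=r$. If $\theta$ and $\hat\theta$ are measurable with respect to a $\sigma$-field $\mathcal T$, we may replace $V$ in this identity by $\mathbb E[V\mid\mathcal T]$. Cauchy–Schwarz then gives the van Trees bound (cf. Gill and Levit, 1995)
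$$\mathbb E|\hat\theta-\theta|^2\ge\frac{c\,r^2}{r^2+\mathcal I},\qquad\mathcal I=\mathbb E\big|\mathbb E[V\mid\mathcal T]\big|^2.\tag{C.3}$$
For any learner with actions in $[-1,1]^m$, including a central one,
$$\mathcal I\le\sum_e\mathbb E|\phi_e|^2\le CnTr.\tag{C.4}$$

### C.2 Main Lemmas on Information

Both lemmas use the following setting. Let $b,s$ satisfy
$$s+b\ln(2r)\le r^2/16.\tag{C.5}$$
The matrix $Z$ is uniform on $\mathcal Z$. An *input* $\iota$ takes at most $2^s$ values and may depend on $Z$ arbitrarily. For $e\in[b]$, the variables $g_e,h_e\sim N(0,I_r)$ and $\eta_e,\eta'_e\sim N(0,1/2)$ are mutually independent and independent of $(Z,\iota)$. Put
$$\xi=\eta+\eta',\qquad y_e=g_e^\top Zh_e+\xi_e,\qquad\mathcal A=(\iota,g,h,y).$$

**Lemma C.2 (The cost noise stays hidden).** The mutual information satisfies $I(\eta';\mathcal A)\le Cb\sqrt{\log r}/r$.

*Proof.* Put $y^\circ=y-\eta'$. The mutual information is the differential entropy of $y$ minus that of $y^\circ$, both conditional on $(\iota,g,h)$. By de Bruijn's identity, and because convolution decreases Fisher information,
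$$I(\eta';\mathcal A)\le\frac14\sum_e\mathbb E\int\frac{(f_e')^2}{f_e}.$$
Here $f_e$ is the conditional density of $y^\circ_e$ given $(\iota,g,h,y^\circ_{-e})$.

Fix $e$, and let $\Pi$ be the conditional law of $Z$ given $(\iota,g_{-e},h_{-e},y^\circ_{-e})$. It is independent of $(g_e,h_e)$. Let $\varphi$ be the $N(0,1/2)$ density. Given $(g,h)$, the joint density of $(Z,\iota,y^\circ_{-e})$ is at most $|\mathcal Z|^{-1}\prod_{j\ne e}\varphi(y^\circ_j-g_j^\top Zh_j)$. Also,
$$\int\max_Z\varphi(x-g_j^\top Zh_j)\,dx\le1+|g_j||h_j|,$$
and the right side has mean at most $2r$. Summing over $\iota$ and using (C.5), we get
$$\mathbb E\sum_Z\Pi(Z)^2\le\mathbb E\max_Z\Pi(Z)\le\frac{2^s(2r)^b}{|\mathcal Z|}\le2e^{-r^2/16}.$$

For $\Delta=Z-Z'\ne0$ we have $\|\Delta\|\le1$. Since $1+\tau^2x\ge(1+\tau^2)^x$ on $[0,1]$,
$$\mathbb E\exp(\mathrm i\tau g_e^\top\Delta h_e)=\det(I+\tau^2\Delta^\top\Delta)^{-1/2}\le(1+\tau^2)^{-\|\Delta\|_F^2/2}\le(1+\tau^2)^{-cr}.$$
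Hence $\chi(\tau)=\sum_Z\Pi(Z)\exp(\mathrm i\tau g_e^\top Zh_e)$ satisfies $\mathbb E|\chi(\tau)|^2\le2e^{-r^2/16}+(1+\tau^2)^{-cr}$. The characteristic function of $f_e$ is $\chi(\tau)e^{-\tau^2/4}$, so Fourier inversion gives
$$\mathbb E\|f_e''\|_\infty\le\int\tau^2e^{-\tau^2/4}\,\mathbb E|\chi(\tau)|\,d\tau\le Cr^{-3/2}.$$

A nonnegative $C^2$ function on $\mathbb R$ satisfies Glaeser's inequality $(f')^2\le2f\|f''\|_\infty$, because its quadratic Taylor upper bound is nonnegative. The interval $|x|\le x_*:=C\sqrt{r\log r}$ thus contributes at most $C\sqrt{\log r}/r$ to $\mathbb E\int(f_e')^2/f_e$.

Finally, $(f_e'/f_e)(y_e^\circ)$ is a conditional expectation of $-2\eta_e$. So the rest of the line contributes at most $4\mathbb E[\eta_e^2\mathbf 1\{|y^\circ_e|>x_*\}]$. Given $(Z,h_e)$, the variable $y^\circ_e$ is centered Gaussian with variance at most $1+|h_e|^2$. Thus $\mathbb P(|y_e^\circ|>x_*)\le r^{-2}$, and this contribution is at most $C/r$. □

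**Lemma C.3 (Information leaving a block).** Let $\Upsilon$ be further independent randomness. Let $\Phi\in\mathbb R^{b\times r}$ and an *output* $o$, taking at most $2^s$ values, be functions of $(\mathcal A,\Upsilon)$. Suppose that
$$\mathbb E[\exp\langle U,\Phi\rangle\mid\mathcal A]\le\exp(\varsigma\|U\|_F^2/2)\quad\text{for all }U.\tag{C.6}$$
Then
$$\mathbb E\big|\mathbb E[\Phi^\top\xi\mid Z,\iota,o]\big|^2\le C\varsigma\big(s+b\sqrt{\log r}\big).$$

*Proof.* The difference $\eta-\eta'$ is centered and independent of $(Z,\mathcal A,\Upsilon)$. We may therefore replace $\xi$ by $2\eta'$. Define
$$\bar\Phi=\mathbb E[\Phi\mid\mathcal A,o],\qquad\Sigma=\mathbb E[\bar\Phi\bar\Phi^\top\mid\mathcal A],\qquad\Xi=\mathbb E[2\eta'\eta'^\top\mid\mathcal A].$$
Given $\mathcal A$, the pairs $(\Phi,o)$ and $(Z,\eta')$ are independent. Condition further on $(\mathcal A,\eta')$ and apply Jensen's inequality. The quantity to be bounded is then at most
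$$4\,\mathbb E|\bar\Phi^\top\eta'|^2=2\,\mathbb E\operatorname{tr}(\Sigma\Xi)\le4\,\mathbb E\operatorname{tr}\Sigma+2\,\mathbb E\big[\|\Sigma\|\operatorname{tr}(\Xi-2I)_+\big].$$
We bound the three quantities on the right.

If an output value has conditional probability $P_o$ given $\mathcal A$, then Jensen's inequality and (C.6) give $\langle U,\bar\Phi\rangle\le\varsigma\|U\|_F^2/2+\ln(1/P_o)$. Taking $U=\bar\Phi/\varsigma$ and averaging over $o$ yields $\operatorname{tr}\Sigma\le2\varsigma s$.

By (C.6), each column of $\Phi$ has conditional second-moment matrix at most $\varsigma I$. Hence $\Sigma\preceq\mathbb E[\Phi\Phi^\top\mid\mathcal A]\preceq\varsigma rI$.

Let $\lambda_j$ be the eigenvalues of $\Xi$. By Gaussian maximum entropy, the conditional law of $\sqrt2\eta'$ has relative entropy at least $\frac12\sum_j(\lambda_j-1-\ln\lambda_j)$ with respect to $N(0,I)$. Since $(\lambda-2)_+\le2(\lambda-1-\ln\lambda)$, we get $\mathbb E\operatorname{tr}(\Xi-2I)_+\le4I(\eta';\mathcal A)$. Lemma C.2 completes the proof. □

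### C.3 Cutting Space and Time into Blocks

Assume the hypotheses of Theorem 4.2. For a small constant $c$, put
$$\ell=\Big\lfloor\frac c{\log n}\Big(\frac{d^2}{S\log n}\Big)^{1/k}\Big\rfloor.$$
In this subsection we suppose that $\ell\ge1$.

**The cover.** The sparse cover theorem of Awerbuch and Peleg (1990) provides vertex sets with three properties. Each lies in a ball of radius $O(\ell\log n)$, every ball of radius $\ell$ lies in one of them, and each vertex belongs to $O(\log n)$ of them.

By Condition 4.1, each set has at most $v/2$ vertices, where $v=2\lceil c_0(C\ell\log n)^k\rceil$. Merge the sets into groups whose sizes sum to between $v/2$ and $v$, allowing one smaller group. Call the unions $X_1,\dots,X_\nu$. Let $Y_j$ consist of the vertices whose ball of radius $\ell$ lies in $X_j$. Then the $Y_j$ cover $\mathcal G$, and
$$|X_j|\le v,\qquad\nu v\le Cn\log n,\qquad\ell\le v\le\frac{c'd^2}{S\log n}\le d.\tag{C.7}$$
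The constant $c'$ can be made as small as we like by decreasing $c$.

**The blocks.** Add idle rounds so that $\ell$ divides $T$. This at most doubles $T$. Cut time into *slabs* of $\ell$ rounds, numbered $1,\dots,\ell$ within each slab. Define $\tau_0=0$ and
$$\tau_j(i)=\big(\ell-\operatorname{dist}(i,Y_1\cup\dots\cup Y_j)\big)_+,\qquad\mathcal B_j=\{(i,t):\tau_{j-1}(i)<t\le\tau_j(i)\}.$$
Since $\tau_\nu=\ell$, these blocks partition the slab. The agents of $\mathcal B_j$ and their neighbors lie in $X_j$, so the block has $b\le v\ell$ nodes.

The *parents* of $(i,t)$ are the nodes $(i',t-1)$ with $i'$ equal or adjacent to $i$. Each $\tau_j$ changes by at most one along an edge. For $(i,t)\in\mathcal B_j$ this has three consequences.

- A parent has $t-1\le\tau_j(i')$, so it lies in the same block or an earlier one.
- A parent outside the block has $t-1\in\{\tau_{j-1}(i')-1,\tau_{j-1}(i')\}$. So the block has at most $2v$ outside parents.
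- If $(i,t)$ has a child outside the block, then $t\ge\tau_j(i)-1$.

The input $\iota_{\mathcal B}$ of a block consists of the registers and actions of its outside parents, together with the $\ell$ sums $a_t$ of the slab. Its output $o_{\mathcal B}$ consists of the registers and actions of the last two nodes of each of its agents, together with the sum modulo $2^S$ of the block's posts in each round. Both have at most $s=5vS$ bits. By (C.7) and $\ell\le S$, condition (C.5) holds.

**Running a block alone.** Let $\mathcal P$ collect the vectors $p_e$ at the last node of each agent in each block. The remaining coordinates of $(\varepsilon_e,\xi_e)_{e\in\mathcal B}$ form the *private randomness* of $\mathcal B$. It is independent across blocks and independent of $(\theta,Z,\mathcal P)$.

Given $(\theta,Z,\mathcal P)$, a block can be run alone on any input value $\iota$, using only its private randomness. This produces an output and a score $V_{\mathcal B}=\sum_{e\in\mathcal B}\phi_e\xi_e$. Averaging only over the private randomness, define
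$$\hat V_{\mathcal B}(\iota,o,Z)=\mathbb E[V_{\mathcal B}\mid o_{\mathcal B}=o],\qquad\psi_{\mathcal B}(\iota,Z)=\mathbb E|\hat V_{\mathcal B}(\iota,o_{\mathcal B},Z)|^2.$$
We suppress their dependence on $(\theta,\mathcal P)$.

**Lemma C.4.** For an input $\iota$ with any joint law with $(\theta,Z,\mathcal P)$, we have $\mathbb E\,\psi_{\mathcal B}(\iota,Z)\le CvS\log^2r$.

*Proof.* Condition on $(\theta,\mathcal P)$, which leaves $Z$ uniform. Run the block with fresh private randomness, independent of $(\iota,Z)$. We are then in the setting of Section C.2.

Call a node *first* if it is its agent's first node in the block. For $e=(i,t)$, let $\Upsilon_e=(\varepsilon^q_e,\varepsilon^z_e)$ if $e$ is first, and $\Upsilon_e=(p^{(i)}_{t-1},\varepsilon^q_e,\varepsilon^z_e)$ otherwise. Let $\Upsilon$ consist of these variables and the spare coordinates. By (C.1), all states, actions, observations and registers are functions of $(\mathcal A,\Upsilon)$.

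Order the nodes by time. Let $\mathcal F_e$ be generated by $\mathcal A$, the spare coordinates and the earlier $\Upsilon_{e'}$. Then $\Upsilon_e$ is independent of $\mathcal F_e$. The sums $a_t$ are part of the input, so an action does not depend on the current states of other agents. Hence $\phi_e$ is determined by $\mathcal F_e$ and $\Upsilon_e$.

Let $\phi_e^\flat=\phi_e\mathbf 1\{|\varepsilon_e^z|\le C\sqrt{\log r}\}$. Define the rows of $\Phi$ by $\Phi_e=0$ at first nodes and
$$\Phi_e=\phi^\flat_e-\mathbb E[\phi^\flat_e\mid\mathcal F_e]$$
elsewhere. In the latter case, $q_e$ is centered Gaussian with covariance at most $2I$ given $\mathcal F_e$. Moreover $|x^\top\phi_e^\flat|\le C\sqrt{\log r}\,|x^\top q_e|$ for every $x$. The rows are thus conditionally sub-Gaussian martingale differences, and (C.6) holds with $\varsigma=C\log r$.

The remainder $\phi_e-\Phi_e$ has second moment at most $C\log r$ at nodes that are not first. At first nodes the bound is $Cr$, after averaging over $\mathcal P$. The remainder does not involve the cost noises of its own or later rounds, since the conditional expectation only integrates out $\Upsilon_e$. Therefore
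$$\mathbb E|V_{\mathcal B}-\Phi^\top\xi|^2\le C(b\log r+vr).$$
Combine this with Lemma C.3, and use $s+b+vr\le7vS$. □

### C.4 Proof of Theorem 4.2

Equations (C.2)–(C.4) give the lower bound $cd/(nT)$. If $\ell=0$, then $S\ge cd^2/\log^Cn$, and this already proves the theorem. Suppose that $\ell\ge1$. Let $\mathcal T$ be generated by $\theta,Z,\mathcal P$ and the outputs of all blocks in the true run. It determines the final registers, so (C.3) applies.

**Step 1: information adds over blocks.** A list of proposed outputs determines the inputs of all blocks, because each $a_t$ is the sum of the blocks' partial sums. We claim that the true run produces this list exactly when every block, run alone on its input, produces its proposed output.

One direction is immediate. For the other, induct on rounds. If the true and separate runs agree before round $t$, then they make the same posts in round $t$. The true $a_t$ thus equals the proposed one, so the actions and registers agree as well.

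Given $(\theta,Z,\mathcal P)$, the event that a list occurs is therefore a product event in the private randomness of the blocks. It follows that the $V_{\mathcal B}$ are conditionally independent given $\mathcal T$, with conditional means $\hat V_{\mathcal B}=\hat V_{\mathcal B}(\iota_{\mathcal B},o_{\mathcal B},Z)$. For distinct blocks, the martingale property gives
$$\mathbb E\langle\hat V_{\mathcal B},\hat V_{\mathcal B'}\rangle=\mathbb E\langle V_{\mathcal B},V_{\mathcal B'}\rangle=0.$$
Hence $\mathcal I=\sum_{\mathcal B}\mathbb E|\hat V_{\mathcal B}|^2$.

**Step 2: truncation.** For $j\ge2$, Burkholder's inequality (Burkholder, 1988) bounds the $L^j$ norm of a vector martingale with differences $D_e$ by $(j-1)(\sum_e\|D_e\|_{L^j}^2)^{1/2}$. Together with Jensen's inequality, it gives
$$\|\hat V_{\mathcal B}\|_{L^j}\le\|V_{\mathcal B}\|_{L^j}\le Cj^{5/2}\sqrt{v\ell r}.$$
Take $j=2\lceil\ln r\rceil$ and $\Psi=C'v\ell r\log^5r$, with $C'$ large. Then
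$$\mathbb E(|\hat V_{\mathcal B}|^2-\Psi)_+\le\Psi^{1-j/2}\,\mathbb E|\hat V_{\mathcal B}|^j\le\Psi/r.\tag{C.8}$$

**Step 3: the adder.** In the true run, the input of a block may depend on that block's own randomness through the adder. We handle this by a union bound over the sums.

Fix a slab and one of the $2^{\ell S}$ possible sequences $\mathbf a$ of sums. Keep the earlier slabs as in the true run. Run the blocks of this slab in order, feeding them $\mathbf a$ regardless of their posts. Each input is now determined by $(\theta,Z,\mathcal P)$ and the randomness of earlier blocks. Given those variables, $|\hat V_{\mathcal B}|^2$ has mean $\psi_{\mathcal B}(\iota_{\mathcal B},Z)$. For this run, set
$$G^{\mathbf a}=\frac1\Psi\sum_{\mathcal B\text{ in the slab}}\Big(\min\{|\hat V_{\mathcal B}|^2,\Psi\}-2\psi_{\mathcal B}(\iota_{\mathcal B},Z)\Big).$$
Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb E\exp G^{\mathbf a}\le1$.

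The value $G$ in the true run equals $G^{\mathbf a}$ for the true sequence $\mathbf a$. By Jensen's inequality,
$$\mathbb EG\le\ln\sum_{\mathbf a}\mathbb E\exp G^{\mathbf a}\le\ell S.$$
Lemma C.4 allows any joint law, so it applies to the true inputs. With (C.7) and (C.8), the slab contributes to $\mathcal I$ at most
$$C\nu vS\log^2r+\nu\Psi/r+\Psi\ell S\le C\log^Cn\cdot S\,(n+v\ell^2d).$$

**Step 4: conclusion.** By (C.7), $v\ell^2d\le d^4\le n$. Summing over slabs gives $\mathcal I\le C\log^Cn\cdot nTS/\ell$. Since $nTS/\ell\ge r^2$, equations (C.2) and (C.3) yield
$$\mathfrak R\ge\frac c{\log^Cn}\cdot\frac{d^2\ell}{nTS}\ge\frac c{\log^Cn}\cdot\frac d{nT}\cdot\frac{d^{1+2/k}}{S^{1+1/k}}.\qquad\square$$

### C.5 Proof of Theorem 4.3

Put $\vartheta=\max\{1,d^{1+2\alpha}/S^{1+\alpha}\}$, so that $\vartheta\le d$. Lemma D.2 implements Algorithm 1 with $n_p=\tilde\Theta(T/\vartheta)$ and negligible rounding error. We analyze exact arithmetic. By taking $C_*$ large, we may assume that $n_p/d^2$ exceeds any fixed power of $L$.

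We use Gaussian hypercontractivity (Janson, 1997). A vector-valued polynomial $Y$ of degree at most four in Gaussian variables satisfies $\|Y\|_{L^j}\le(j-1)^2\|Y\|_{L^2}$ for $j\ge2$. Given the earlier steps, every average in Algorithm 1 is such a polynomial. With probability at least $1-(ndT)^{-2}$, all of them lie within $L^C$ standard deviations of their conditional means. We work on this event.

**The critic.** The matrix $\frac12(\hat c-\hat c')(xx^\top-I)$ has mean $Q+\bar Q/n^2$. Each of its entries has second moment $O(d)$. Every stored entry thus has error at most $\tilde O(\sqrt{d/T})+3/n^2\le1/d$. So $\|\hat Q_i-Q\|_F\le1$ for all $i$.

**The responses.** Fix an experiment and write $\mu=\mu_t(u)$, so that $|\mu|\le2$. Let $z^{(i)}$ be the state that the same noises would produce under zero input. Let $\bar z$ and $\bar\sigma\in\{0,1\}$ be the means of the $z^{(i)}$ and the $\sigma_i$. Then
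$$x_t^{(i)}=\sigma_i\mu+z^{(i)},\qquad\bar x_t=\bar\sigma\mu+\bar z.$$
The error $\delta=\mu-\hat\mu$ is centered Gaussian with covariance at most $(H+1)I/(n_\sigma n_p)$. Hence $|\delta|=\tilde O(\sqrt{d/(nn_p)})$.

**Bias.** Expanding the corrected cost gives
$$\rho^{(i)}=\sigma_i^2\big(\kappa_t(u)-\hat Q_i[\delta]\big)+2\sigma_i(Q\mu-\hat Q_i\delta)^\top z^{(i)}+2\bar\sigma\mu^\top\bar Q\bar z+(Q-\hat Q_i)[z^{(i)}]+\bar Q[\bar z]+\xi^{(i)}_t.\tag{C.9}$$
The last three terms have a law that does not depend on $u$. So $\hat\kappa$ has bias $O(|\delta|^2)$.

Odd Gaussian moments vanish, so only the terms linear in $z^{(i)}$ and $\bar z$ contribute to $\mathbb E\hat\lambda$. The process $\bar z$ is independent of the deviations, and
$$\mathbb E\,z^{(i)}(x_0^{(i)}-\bar x_0)^\top=(1-1/n)A^t,\qquad\mathbb E\,z^{(i)}\bar x_0^\top=\mathbb E\,\bar z\bar x_0^\top=(A+\bar A)^t/n.$$
For both patterns this gives $|\mathbb E\hat\lambda-\lambda_t(u)|=O(|\delta|)$.

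**Variance.** Let $\tilde z^{(i)}=A^tx_0^{(i)}+\sum_{s<t}A^{t-1-s}w_s^{(i)}$. These vectors are independent, with covariance at most $(H+1)I$. The difference
$$z^{(i)}-\tilde z^{(i)}=\bar z-n^{-1}\sum_j\tilde z^{(j)}$$
is common to all agents. Both it and $\bar z$ have covariance at most $4(H+1)I/n$.

Write $\rho^{(i)}-\mathbb E\rho^{(i)}=\zeta^{(i)}_1+\zeta^{(i)}_2$. Here $\zeta_1^{(i)}$ is the centered version of (C.9) with $(z^{(i)},\bar z)$ replaced by $(\tilde z^{(i)},0)$. For centered jointly Gaussian vectors,
$$\operatorname{Var}(X^\top WY)\le2\|W\|_F^2\,\|\operatorname{Cov}X\|\,\|\operatorname{Cov}Y\|.$$
Using $\|Q-\hat Q_i\|_F\le1$, $\|\bar Q\|_F\le3\sqrt d$ and $n\ge d$, we obtain
$$\|\zeta_1^{(i)}\|_{L^2}=\tilde O(1),\qquad\|\zeta_2^{(i)}\|_{L^2}=\tilde O(n^{-1/2}+\sqrt d/n)=\tilde O(n^{-1/2}).$$
The $\zeta_1^{(i)}$ are independent, so $\sum_i\rho^{(i)}$ has standard deviation $\tilde O(\sqrt n)$. Thus $\hat\kappa$ has standard deviation $\tilde O((nn_p)^{-1/2})$.

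In $\hat\lambda$, the means $\mathbb E\rho^{(i)}$ cancel within each pair. We bound products using Hölder's inequality and hypercontractivity. For the mean-field pattern, $\mathbb E|\bar x_0|^2=d/n$, so one pair has standard deviation $\tilde O(\sqrt d)$.

For the local pattern, $n^{-1}\sum_i\sigma_i\zeta_1^{(i)}x_0^{(i)}$ is an average of independent vectors, with standard deviation $\tilde O(\sqrt{d/n})$. Each remaining product, $\zeta_2^{(i)}x_0^{(i)}$ or $(\zeta_1^{(i)}+\zeta_2^{(i)})\bar x_0$, has $L^2$ norm $\tilde O(\sqrt{d/n})$. The primed terms obey the same bounds. So one pair has standard deviation $\tilde O(\sqrt{d/n})$.

In summary, all estimated coefficients have error $\tilde O(\sqrt{d/(nn_p)})$ for the local pattern and $\tilde O(\sqrt{d/n_p})$ for the mean-field pattern.

**The policy.** In the variables $\tilde u_s=\gamma^{s/2}u_s$, the cost (3.2) becomes $2\tilde u^\top\Lambda x+\Gamma[\tilde u]$, with $\Gamma\succeq I$ and $\|\Lambda\|_F\le H^C$. Each row of $\Lambda$ and each entry of $\Gamma$ is a combination of $O(H)$ experimental values. The weights are bounded, because stage $t$ involves only $u_0,\dots,u_t$. The gain $K_H$ consists of the first $m$ rows of $-\Gamma^{-1}\Lambda$. Solving therefore multiplies the errors by at most $H^C$. With Lemma A.1(iii),
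$$\|\hat M-M^*\|_F^2=\tilde O\big(d/(nn_p)\big),\qquad\|\hat N-N^*\|_F^2=\tilde O(d/n_p),$$
where $M^*,N^*$ are the optimal gains. Both errors are small enough for Lemma A.1(ii). By (3.1), the excess cost is $\tilde O(d/(nn_p))=\tilde O(d\vartheta/(nT))$. The failure events add $O((ndT)^{-2})$ to the risk. □

## Appendix D. Analysis of Computation and Communication Complexities

We use the following results of Alon et al. (1994). Any permutation of items placed on the vertices of a $k$-dimensional cube of side $\ell$ can be realized by $O(\ell)$ rounds of swaps along matchings. On complete graphs, hypercubes and bounded-degree expanders, $O(\log^2n)$ rounds suffice.

**Lemma D.1.** Let $k,\alpha$ be as in Theorem 4.3. There is an integer $q\ge2$ with the following property. Let $J$ be a power of $q^2$, and let $D$ be a multiple of $J$. A cube of $J$ agents can store a $D\times D$ matrix $\hat Q$ and evaluate $\hat Q[x]$ at $D/J$ vectors supplied by each agent. This takes $O(J^\alpha)$ rounds and $O((D^2/J)\log(2J))$ stored numbers per agent.

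*Proof.* Since $2+2\alpha>\omega$, we can choose a large $k$-th power $q$ for which $q\times q$ matrices have a bilinear multiplication algorithm with at most $q^2(q^{2\alpha}/2-1)$ products. Split the cube into $q^2$ congruent subcubes, and split a matrix into $q^2$ blocks. Place one block in each subcube, and continue recursively in the same way. Each agent then holds $D^2/J$ entries.

Let $X$ have the $D$ supplied vectors as its columns. To put $X$ in this layout, every agent must send and receive $D^2/J$ numbers. The resulting regular bipartite multigraph is a union of perfect matchings. Route these permutations in parallel, in separate register slots, in $O(J^{1/k})$ rounds.

To compute $\hat QX$, process the block products in at most $q^{2\alpha}/2$ batches, with one product per subcube. A subcube forms the linear combinations it needs by receiving a translated copy of each subcube's blocks in turn. A translation takes at most $kJ^{1/k}$ rounds, and each agent carries at most one other agent's share at a time. The subcubes multiply recursively, and the results are translated and added in the same way. The running time satisfies
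$$\tau(J)\le\tfrac12q^{2\alpha}\big(\tau(J/q^2)+CJ^{1/k}\big),\qquad\tau(1)=1.$$
Since $\alpha\ge1/k$, induction gives $\tau(J)=O(J^\alpha)$. Each level of the recursion stores $O(D^2/J)$ numbers per agent. Finally, route each column $\hat Qx$ back to the owner of $x$, who takes the inner product. □

**Lemma D.2.** Under the hypotheses of Theorem 4.3, Algorithm 1 is an $S$-bit protocol with $n_p=\tilde\Theta(T/\vartheta)$. With probability at least $1-O((ndT)^{-2})$, rounding changes its output by at most $(ndT)^{-2}$.

*Proof.* Let $s=\lfloor S/L^3\rfloor$, and let $J$ be the least power of $q^2$ that is at least $\max\{1,d^2/s\}$. For large $C_*$ we have $J\le d\le n$. Pad vectors and matrices with zeros to a dimension $D\in[d,2d]$ divisible by $J$. A cycle is covered by two families of disjoint intervals of any length up to its own. So the torus is covered by $2^k$ families of disjoint cubes of $J$ agents. The families take turns.

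*Time.* The agents record $D/J$ episodes, keeping $O(d)$ numbers from each. They then play zero while Lemma D.1 processes these episodes. The time per episode is $O(H+J^{1+\alpha}/d)=\tilde O(\vartheta)$. Since there are $O(H^3)$ experiments, the stated $n_p$ fits in $T$ rounds.

*Precision.* Except with probability $(ndT)^{-2}$, all observations used are bounded by $(ndT)^C$. Each level of the multiplication enlarges magnitudes and errors by a constant factor, and there are $O(\log d)$ levels. The remaining operations are polynomially long sums of products of bounded degree, followed by the well-conditioned solve of Section C.5. Fixed-point numbers with $O(L)$ bits therefore give the claimed accuracy.

*Memory.* An agent stores $O(s\log d)$ numbers for the critic and the recorded episodes, and $O(dH^3)$ numbers for its accumulators. These fit in $S$ bits. The mean state and each final sum use $O(dL)$ bits of the adder.

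*Other graphs.* Choose an integer $k\ge1/\alpha$, cover the agents by two families of disjoint groups of size $J$, and regard each group as a virtual cube. One round on the virtual cubes consists of $2k$ partial permutations. Routing them costs a factor $O(\log^2n)$ in time and a constant factor in memory, with each agent reading only one neighbor per round. □
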